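# Local Minima of Consensus-Based Distillation: Collapse and the Critical Model Width

Claude

*Autonomous unpublished manuscript*

**Abstract**—Consensus-based multi-hop federated distillation (CMFD) is motivated by the convexity of learning in a function space. This paper asks whether distillation creates bad local minima of its own, and how wide the models must be to prevent them. We study factorized models, including two-layer linear networks, whose centralized least-squares training has no bad local minimum. If every device can represent the ground truth, distillation creates none either. Otherwise the network can collapse: at a stable minimum, every device ignores the dominant part of the task, and strengthening the consensus term drives all predictions to zero. Let $n$ be the number of devices and $S$ the largest density ratio between a local and the global data distribution. We prove that, under strong consensus, a width of order $rS\log^2 n/\delta$ is sufficient, and in the worst case necessary, for every local minimum to be within a factor $1+\delta$ of the best rank-$r$ predictor. The upper bound holds on every connected graph and allows different widths. An additive bound is also proved for smooth convex Lipschitz losses.

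## I. Introduction

Devices in a multi-hop network can train predictors together without a server and without exchanging private data. Most schemes for this setting average parameters between neighbors. Taya *et al.* [1] proposed CMFD, in which each device instead pulls its outputs on public inputs toward those of its neighbors. Their case for CMFD is that it imitates a meta-algorithm for a convex problem in a function space. They illustrate this with a toy model, $f(x)=w_aw_bx$, in which distillation avoids a barrier that obstructs parameter averaging.

However, a device can move only within the non-convex set of functions that its model represents, and [1] gives no guarantee under this restriction. We ask whether distillation itself then creates bad local minima. To isolate its effect, we use the matrix version of the toy model, whose centralized least-squares training has none. Two difficulties arise.

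*No common direction of motion:* Adding one vector to the parameters of every device leaves a parameter-consensus penalty unchanged. Under distillation, devices have different tangent spaces, and they may be unable to add the same function to their predictors.

*Ill conditioning:* General landscape guarantees for low-rank models depend polynomially on a condition number. For CMFD this number grows without bound as consensus is strengthened.

We address both by truncating the singular values of the local predictors at every dyadic scale. Each scale gives a family of feasible moves. Their second-order effects add up to nearly the same displacement at every device, and only $O(\log n)$ scales are costly.

This paper makes three contributions.

1. If each model can represent the ground truth, every local minimum recovers it exactly, for any connected graph, data split, and sharing rate (Theorem 1).
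2. Otherwise, every local minimum of models of width at least $k$ is close in loss to the best rank-$r$ predictor. Apart from a term that vanishes under strong consensus, the relative excess is $O(rS\log^2 n/k)$ (Theorem 2). Theorem 3 treats other losses.
3. Collapsed local minima attain this order, including the squared logarithm (Theorem 4). Parameter averaging has no comparable minima.

Section II reviews earlier work, and Section III fixes the model. Sections IV and V state the upper and lower bounds, and Section VI concludes. The proofs are in the appendices.

## II. Related Works

*Decentralized distillation:* Bistritz *et al.* [2] proved convergence of a distributed distillation scheme to stationary points. Afonin and Karimireddy [3] showed that alternating distillation degrades in kernel regression without public data. Taya *et al.* [4] developed a function-space ADMM. Fang *et al.* [5] bounded the functional gradient of gossip distillation. They assume frozen tangent kernels and a bound on the part of the gradient lying outside each tangent space. In contrast, our tangent spaces move, and the average effect of this normal part is what we estimate.

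*Low-rank landscapes:* Centralized least-squares factorization has only global minima and strict saddles [6], [7, Theorem 8]. Zhu *et al.* [7] extended this to a distributed scheme that averages one factor, assuming an exactly representable target. For a single positive semidefinite factorization with condition number $\kappa$ and a rank-$r$ solution, Zhang [8] excluded bad minima at widths above $(\kappa-1)^2r/4$. Our problem has $n$ rank constraints coupled through the products of the factors, so these results do not apply. Our guarantee is approximate, but the required width stays bounded as $\kappa\to\infty$.

*Proof techniques:* Reading a consensus method as descent on a penalized objective is standard [7], [9]. So is the vanishing of the gradient at rank-deficient second-order points [10]. Summing a Hessian inequality over many directions is used in synchronization [11], [12]. Testing an equation with truncations of its solution comes from elliptic theory [13]. We combine these ideas with an adaptive spectral truncation and a telescoping identity.

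## III. Problem Statement

Let $n\ge2$ devices form a connected undirected graph with edge set $\mathcal E$, Laplacian $L$, maximum degree $\Delta$, and algebraic connectivity $\lambda_2$. Recall that $4/n^2\le\lambda_2\le2\Delta$ [14]. Device $i$ has input distribution $\mu_i$. Put
$$\mu=\frac1n\sum_i\mu_i,\qquad \nu_i=\frac{d\mu_i}{d\mu},\qquad S=\max_i\operatorname{ess\,sup}\nu_i\in[1,n].$$
The ground truth is $f^\star$, and $\mathsf L_{\mu_i}(f)=\int l(f(x),f^\star(x))\,d\mu_i$. The global loss $\mathsf L_\mu$ is their average. Unmarked norms of functions are those of $L^2(\mu)$.

**Assumption 1.** The cost $l$ is convex and $C^2$ in its first argument, with Hessian at most $2I$. Moreover, $l(0,f^\star)\in L^1(\mu)$ and $\nabla l(0,f^\star)\in L^2(\mu)$.

This covers cross-entropy on logits and the mean squared error (MSE), $l(y,y')=\|y-y'\|^2$.

Fix a closed subspace $\mathcal V$ of scalar functions in $L^2(\mu)$, and let $\mathcal F=\mathcal V^M$. Device $i$ trains both factors of
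$$f_i=U_ih_i,\qquad U_i\in\mathbb R^{M\times k_i},\quad h_i\in\mathcal V^{k_i}.$$
Its width is $k_i$, and $k=\min_ik_i$. Taking $\mathcal V$ to be the linear functions gives two-layer linear networks. Taking all of $L^2(\mu)$ gives an unrestricted feature map followed by a last layer of width $k_i$.

We identify $f\in\mathcal F$ with the operator $z\mapsto\int fz\,d\mu$ from $\mathcal V$ to $\mathbb R^M$. It has a singular value decomposition $f=\sum_ps_pu_pv_p$, with $s_p>0$ and orthonormal families $u_p\in\mathbb R^M$ and $v_p\in\mathcal V$. This defines its range, rank, adjoint $f^\top$, operator norm, and nuclear norm $\|f\|_*=\sum_ps_p$. Also $\|f\|^2=\sum_ps_p^2$.

CMFD alternates a gradient step of size $\eta$ on $\mathsf L_{\mu_i}(f_i)$ with one of size $\varepsilon$ on $\sum_{j\sim i}\|f_i-f_j\|^2$. Here the public dataset is replaced by the measure $\mu$ that it is meant to represent. To first order in the step sizes, one round is a gradient step on
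$$E=\frac1n\sum_i\mathsf L_{\mu_i}(f_i)+\frac\beta n\sum_{\{i,j\}\in\mathcal E}\|f_i-f_j\|^2,\qquad\beta=\frac\varepsilon\eta>0.\tag{1}$$
Denote the first term by $E_0$. A *second-order point* is a parameter value at which $E$ has zero first derivative and nonnegative second derivative along every line. Every local minimum is one.

We compare the average global loss with the best loss at rank $r$:
$$R=\frac1n\sum_i\mathsf L_\mu(f_i),\qquad \mathrm{OPT}_r=\inf\{\mathsf L_\mu(g):g\in\mathcal F,\ \operatorname{rank}g\le r\}.$$
Consensus is strong when $\theta=S/(\beta\lambda_2)$ is small. The same ratio appears in the constant-step bound for the meta-algorithm in [1]. The letters $C$ and $c$, when used as constants, are absolute and positive.

## IV. Landscape of Consensus-Based Distillation

### A. Stationarity and representable targets

For a tuple $\boldsymbol a=(a_1,\dots,a_n)$ with mean $\bar a$, use the inner product $\langle\boldsymbol a,\boldsymbol b\rangle=\frac1n\sum_i\langle a_i,b_i\rangle$. A single function is identified with a constant tuple. Define
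$$|\boldsymbol a|_L^2=\langle\boldsymbol a,L\boldsymbol a\rangle,\qquad \|\boldsymbol a\|_{\rm loc}^2=\frac1n\sum_i\|a_i\|_{L^2(\mu_i)}^2,$$
$$\|\boldsymbol a\|_H^2=\|\boldsymbol a\|_{\rm loc}^2+\beta|\boldsymbol a|_L^2,\qquad N(\boldsymbol a)=\|\boldsymbol a\|^2+\beta|\boldsymbol a|_L^2.$$
Diagonalizing $L$ and using $\nu_i\le S$ gives
$$\lambda_2\|\boldsymbol a-\bar a\|^2\le|\boldsymbol a|_L^2\le2\Delta\|\boldsymbol a\|^2,\qquad \|L\boldsymbol a\|^2\le2\Delta|\boldsymbol a|_L^2,\tag{2}$$
$$\max\{\|\boldsymbol a-\bar a\|^2,\ \|\boldsymbol a-\bar a\|_{\rm loc}^2\}\le\theta\beta|\boldsymbol a|_L^2.\tag{3}$$
Since $\|\bar a\|_{\rm loc}=\|\bar a\|$, the triangle and Cauchy–Schwarz inequalities yield
$$\|\boldsymbol a\|^2\le(1+2\theta)\|\boldsymbol a\|_H^2,\qquad\text{and}\quad\|\boldsymbol a\|_H^2\le3N(\boldsymbol a)\ \text{ if }\theta\le1.\tag{4}$$

Let $F_i$ be the orthogonal projection of $\frac12\nu_i\nabla l(f_i,f^\star)$ onto $\mathcal F$, and let $\boldsymbol G=\boldsymbol F+\beta L\boldsymbol f$. For $\boldsymbol a\in\mathcal F^n$, Assumption 1 gives
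$$0\le E(\boldsymbol f+\boldsymbol a)-E(\boldsymbol f)-2\langle\boldsymbol G,\boldsymbol a\rangle\le\|\boldsymbol a\|_H^2.\tag{5}$$
For MSE the upper bound is an equality, and
$$E=\|\boldsymbol f-f^\star\|_H^2,\qquad\langle\boldsymbol G,\boldsymbol a\rangle=\langle\boldsymbol f-f^\star,\boldsymbol a\rangle_H,\qquad\|\boldsymbol F\|^2\le SE_0.\tag{6}$$
A line in parameter space moves the predictors along $\boldsymbol f+\alpha\boldsymbol d+\alpha^2\boldsymbol d'$. By (5), a second-order point satisfies
$$\langle\boldsymbol G,\boldsymbol d\rangle=0,\qquad 2\langle\boldsymbol G,\boldsymbol d'\rangle+\|\boldsymbol d\|_H^2\ge0.\tag{7}$$

**Lemma 1.** Let $P_i$ be the orthogonal projector onto the range of $f_i$. At a second-order point, $P_iG_i=0$, and $\langle G_i,Af_i\rangle=0$ for every $M\times M$ matrix $A$. If $\operatorname{rank}f_i<k_i$, then $G_i=0$.

**Theorem 1.** For MSE, suppose that $f^\star\in\mathcal F$ and $\operatorname{rank}f^\star\le k$. Then, for every $\beta>0$, every second-order point has $f_i=f^\star$ for all $i$.

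**Proposition 1.** For MSE and finite-dimensional $\mathcal V$, the gradient flow of (1) converges to a second-order point from almost every initialization.

*Proof:* All three are proved in Appendix B. ∎

Thus the behavior of the toy model in [1] extends to all networks, provided that the target is exactly representable.

### B. Moving all models together

We first bound the disagreement independently of the widths and of the size of the predictors.

**Lemma 2.** At a second-order point,
$$\beta^2|\boldsymbol f|_L^2\le\frac{128\,n\Delta}{\lambda_2^2}\|\boldsymbol F\|^2\le8n^6\|\boldsymbol F\|^2.$$

*Proof:* Given in Appendix C. ∎

For $t>0$, let $\Psi_t(f)$ be the projection of $f/t$ onto the closed convex set
$$\mathcal C=\{g\in\mathcal F:\|g\|_{\rm op}\le1,\ \|g\|^2\le k\}.$$
The second constraint makes devices of different widths contribute equally. Define
$$D_t(f)=\Psi_{t/2}(f)\Psi_{t/2}(f)^\top-\Psi_t(f)\Psi_t(f)^\top.$$
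These maps act on tuples componentwise. For $T>0$, let $\mathcal T=\{T,T/2,T/4,\dots\}$.

**Lemma 3.** The following hold for all $f,f'\in\mathcal F$.

(a) $t\|\Psi_t(f)-\Psi_t(f')\|^2\le\langle\Psi_t(f)-\Psi_t(f'),f-f'\rangle$. In particular, $\Psi_t$ is $(1/t)$-Lipschitz.

(b) There is a matrix $A_t(f)$ with $\Psi_t(f)=A_t(f)f$ and $A_t(f)D_t(f)=D_t(f)/t$. The range of $D_t(f)$ lies in that of $f$.

(c) If $\operatorname{rank}f\ge k$, then $\sum_{t\in\mathcal T}\operatorname{tr}D_t(f)=k-\|\Psi_T(f)\|^2$.

(d) If $g\in\mathcal F$ has rank at most $r$, where $r\ge0$, then
$$\|\Psi_T(f)\|^2\le r+\frac{\|f-g\|^2}{T^2},\qquad\sum_{t\in\mathcal T}t\|\Psi_t(f)\|^2\le2rT+4\sqrt k\,\|f-g\|.$$

*Proof:* Given in Appendix D. ∎

The next lemma replaces the missing common direction of motion.

**Lemma 4.** Consider a second-order point with $\theta\le1$. Let $K>0$ and $\Lambda\ge1$ satisfy
$$K\ge\|\boldsymbol F\|,\qquad 2\Delta\beta^2|\boldsymbol f|_L^2\le2^{7\Lambda}K^2.$$
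Then, for all $T>0$ and $g\in\mathcal F$,
$$\Big|\frac1n\sum_i\big(k-\|\Psi_T(f_i)\|^2\big)\langle G_i,g\rangle\Big|\le75\|g\|_*\Big(12\Lambda K\sqrt k+\sum_{t\in\mathcal T}t\|\Psi_t(\boldsymbol f)\|^2\Big).\tag{8}$$
The choice $\Lambda=\log_2(2n)$ is always admissible.

*Proof:* Given in Appendix E. ∎

### C. Near-optimality of all local minima

**Theorem 2.** For MSE, let $\theta\le1$, $r\ge1$, and $\Lambda=\log_2\min\{2n,\,4\beta\Delta/S\}$. Every second-order point satisfies
$$R\le\mathrm{OPT}_r+C\Big(\frac{rS\Lambda^2}{k}+\sqrt\theta\Big)E.\tag{9}$$
Moreover, $E\le\|f^\star\|^2$, and $E\le3R$ if $\beta\ge128\,nS\Delta/\lambda_2^2$.

**Theorem 3.** Let $\theta\le1$, and let $l$ satisfy Assumption 1 and be $K_0$-Lipschitz in its first argument. Every second-order point satisfies, for all $g\in\mathcal F$,
$$R\le\mathsf L_\mu(g)+\theta K_0^2+C\,\frac{\sqrt S K_0\log_2(2n)+\|\boldsymbol f\|}{\sqrt k}\,\|g\|_*.$$

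*Proof:* Both are proved in Appendix F. ∎

The terms containing $\theta$ are removed by raising the ratio of sharing rate to learning rate. The remaining terms are the cost of non-convexity, and the network enters them only through a logarithm. In Theorem 2, this logarithm is bounded when $\theta$ is fixed and $\Delta/\lambda_2$ is bounded.

## V. Worst-Case Evaluation

### A. A test for local minimality

Let the input set $\mathcal X$ be finite, with $\mu(x)>0$ for every $x$, and let $\mathcal V$ contain all functions. Index the outputs by $\mathcal X$, with standard basis $(e_x)$. Use MSE with
$$f^\star(x)=\sigma_xe_x/\sqrt{\mu(x)},$$
whose singular values are the $\sigma_x$. All widths equal $k$. This is a two-layer linear network with one-hot inputs. Write $\nu(x)=(\nu_i(x))_i$ and
$$H_x=\operatorname{diag}\nu(x)+\beta L\succ0.$$

Assign to each $x$ a possibly empty set $\Omega_x$ of devices, so that every device belongs to exactly $k$ sets. Let $w^x\in\mathbb R^n$ be positive on $\Omega_x$ and zero elsewhere. Suppose that
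$$\phi^x:=\sigma_x\nu(x)-H_xw^x\quad\text{vanishes on }\Omega_x.\tag{10}$$
For $x\ne y$, let $V^{xy}$ be diagonal, with entries $\phi_i^x/w_i^y$ on $\Omega_y\setminus\Omega_x$, entries $\phi_i^y/w_i^x$ on $\Omega_x\setminus\Omega_y$, and zeros elsewhere.

**Lemma 5.** Suppose that, for all $x\ne y$, the form
$$p^\top H_xp+p'^\top H_yp'-2p^\top V^{xy}p'\tag{11}$$
is positive definite on pairs $(p,p')$ supported in $\Omega_x\cup\Omega_y$. Then $f_i(x)=w_i^xe_x/\sqrt{\mu(x)}$ is a strict local minimum of $E$ among tuples of functions of rank at most $k$.

*Proof:* Given in Appendix G. ∎

Every factorization of such a tuple is a local minimum in parameter space. Since $E$ decreases along the gradient flow, predictors initialized sufficiently close to it stay close forever.

### B. Collapse and the critical width

Appendix A gives a small example. On a ring of ten devices of width one, every device ignores a class that makes up 80% of its own data. The general construction is as follows.

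**Theorem 4.** Let $r,k\ge1$, and let $S\ge6$ be an even integer. For infinitely many $n$, there are a connected graph on $n$ devices and an MSE task with skew $S$ such that the following holds. With all widths equal to $k$, for every $\beta\ge S/\lambda_2$ there is a local minimum with
$$R\ge\frac\gamma{1+\gamma}\|f^\star\|^2,\qquad\mathrm{OPT}_r\le\frac1{1+\gamma}\|f^\star\|^2,\qquad\gamma=\frac{rS\ln^2(n/S)}{80000\,k}.$$
As $\beta\to\infty$, these minima satisfy $\|\boldsymbol f\|=O(1/\beta)$, and hence $R\to\|f^\star\|^2$.

*Proof:* Given in Appendix H. ∎

For $n\ge S^2$ we have $\ln(n/S)\ge\frac12\ln n$. Theorems 2 and 4 therefore give the critical width.

**Corollary 1.** Let $0<\delta\le1$, and use MSE. If
$$k\ge\frac{CrS\ln^2n}\delta\qquad\text{and}\qquad\beta\ge\frac{CnS\Delta}{\delta^2\lambda_2^2},$$
then every second-order point has $R\le(1+\delta)\mathrm{OPT}_r$. If $k\le crS\ln^2n/\delta$, this conclusion fails for all sufficiently large $\beta$ on the instances of Theorem 4 with $n\ge S^2$.

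### C. Comparison with parameter averaging

On the same tasks, replace the penalty in (1) by the squared distances between adjacent parameter vectors. Consider any bounded sequence of second-order points with $\beta\to\infty$. Stationarity makes the parameter disagreement $O(1/\beta)$. A common shift of the parameters does not change the penalty, so every limit point is a second-order point of the centralized loss. Such a point is a global minimum [7, Theorem 8].

The minima in Theorem 4 have bounded factorizations, yet their predictors tend to zero. In this regime, the advantage of distillation suggested by the toy model of [1] is reversed.

## VI. Conclusion

For factorized models under MSE, distillation creates no bad minima when the ground truth is representable. Otherwise it can cause a collapse that persists under arbitrarily strong consensus. The worst-case width needed to compete with rank-$r$ predictors is of order $rS\log^2n$.

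The analysis concerns population losses and the small-step limit, and the constants are not optimized. Theorem 2 gives an additive guarantee for $\beta\ge S/\lambda_2$, but its multiplicative form is proved only for larger $\beta$. Closing this range and treating finite nonlinear hidden layers are left open.

## Appendix A: Toy Model of Collapse

Take a connected $d$-regular graph with $d\ge2$, width $k=1$, and $\beta\ge n/d$. The inputs are $0,1,\dots,n$, with labels $f^\star(x)=e_x$. Device $i$ sees the common input $0$ with probability $1-2/n$, and its private input $i$ otherwise. Thus $\sigma_0^2=1-2/n$, $\sigma_i=\sqrt2/n$, and $\nu_i(i)=n$.

Set $\Omega_0=\emptyset$, $\Omega_i=\{i\}$, and $w_i^i=\sqrt2/(n+\beta d)$. Then (10) holds. For the pair $\{0,i\}$, the form (11) is
$$(1+\beta d)p^2+(n+\beta d)p'^2-\sqrt2\,\sigma_0(n+\beta d)pp'.$$
It is positive definite because $2(1+\beta d)>n+\beta d$.

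For nonadjacent $i,j$, we have $V^{ij}=0$. For adjacent $i,j$, we have $V^{ij}=\beta I$ on $\{i,j\}$, and there
$$H_i-V^{ij}=\begin{pmatrix}n+\beta(d-1)&-\beta\\-\beta&\beta(d-1)\end{pmatrix}\succ0.$$
Likewise $H_j-V^{ij}\succ0$. Since $2p^\top Vp'\le p^\top Vp+p'^\top Vp'$ for $V\succeq0$, the form (11) is positive definite.

Lemma 5 gives a local minimum with $f_i(0)=0$ for all $i$. Hence $R\ge1-2/n$, whereas $\mathrm{OPT}_1\le2/n$.

## Appendix B: Proofs of Lemma 1, Theorem 1, and Proposition 1

*Lemma 1.* Varying $U_i$ in the direction $AU_i$ gives $d_i=Af_i$. Varying $h_i$ in the direction $bz$, with $b\in\mathbb R^{k_i}$ and $z\in\mathcal V$, gives $d_i=(U_ib)z$. The first two claims follow from (7), because the range of $U_i$ contains that of $f_i$.

If $\operatorname{rank}f_i<k_i$, some unit vector $b$ satisfies $U_ib=0$ or $b^\top h_i=0$. The direction $(ab^\top,bz)$ at device $i$ gives
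$$d_i=a(b^\top h_i)+(U_ib)z,\qquad d_i'=az.$$
Here $d_i$ is independent of one of $a$ and $z$. Multiplying that one by an arbitrary real number in (7) shows that $\langle G_i,az\rangle=0$. As $a$ and $z$ are arbitrary, $G_i=0$. ∎

*Theorem 1.* Let $\Pi$ project onto the range of $f^\star$. By Lemma 1 and (6),
$$0=\langle\boldsymbol G,(I-\Pi)\boldsymbol f\rangle=\|(I-\Pi)\boldsymbol f\|_H^2.$$
Hence $\Pi f_i=f_i$ for all $i$, and so $\Pi G_i=G_i$. If $P_i=\Pi$, then $G_i=P_iG_i=0$. Otherwise $\operatorname{rank}f_i<\operatorname{rank}f^\star\le k_i$, and again $G_i=0$. Therefore $E=\langle\boldsymbol G,\boldsymbol f-f^\star\rangle=0$, and (4) gives the claim. ∎

*Proposition 1.* Represent $h_i$ by a matrix $V_i$ in an orthonormal basis of $\mathcal V$. The flow conserves $B_i=U_i^\top U_i-V_iV_i^\top$. Since $E$ decreases, (4) and (6) show that $U_iV_i$ is bounded. The identity
$$\|U_i^\top U_i\|_F^2=\|U_iV_i\|_F^2+\operatorname{tr}(U_i^\top U_iB_i)$$
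then bounds $U_i$, and hence $V_i$. A bounded gradient trajectory of a real-analytic function converges to a critical point [15].

For a $C^1$ map with everywhere nonsingular Jacobian, the points whose iterates converge to a fixed point with a Jacobian eigenvalue of modulus greater than one form a null set [16]. Apply this to the time-one map of the flow, whose Jacobian at a critical point is $\exp(-\nabla^2E)$. ∎

## Appendix C: Proof of Lemma 2

Put $\boldsymbol\xi=\boldsymbol f-\bar f$, $K=\|\boldsymbol F\|$, and $\omega=2\sqrt{2\Delta/\lambda_2}\ge2$. Let $Q$ be the projector onto the positive spectral subspace of the finite-rank operator
$$\bar f^\top\bar f-\omega^2\sum_i\xi_i^\top\xi_i.$$
Let $P$ project onto the range of $\bar fQ$. We bound the disagreement separately under $I-P$ and under $P$.

First,
$$\|(I-P)\bar f\|^2\le\|\bar f(I-Q)\|^2\le\omega^2n\|\boldsymbol\xi\|^2.$$
Lemma 1 with $A=I-P$ therefore gives
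$$\beta|(I-P)\boldsymbol f|_L^2=-\langle\boldsymbol F,(I-P)\boldsymbol f\rangle\le K(1+\omega\sqrt n)\|\boldsymbol\xi\|.$$

Second, every $u$ in the range of $P$ equals $\bar fz$ for some $z$ in the range of $Q$. For this $z$,
$$\|u-f_iz\|=\|\xi_iz\|\le\|u\|/\omega.$$
Thus $\|(I-P_i)P\|_{\rm op}\le1/\omega$. Since $P_iG_i=0$, we obtain $\|PG_i\|\le\|G_i\|/\omega$. Consequently,
$$\beta|P\boldsymbol f|_L^2=\langle\boldsymbol G-\boldsymbol F,P\boldsymbol\xi\rangle\le(K+\|\boldsymbol G\|/\omega)\|\boldsymbol\xi\|.$$

By (2), $\|\boldsymbol G\|\le K+\beta\sqrt{2\Delta}\,|\boldsymbol f|_L$ and $\|\boldsymbol\xi\|\le|\boldsymbol f|_L/\sqrt{\lambda_2}$. Adding the two estimates yields
$$\beta|\boldsymbol f|_L^2\le\frac{K(2+\omega^{-1}+\omega\sqrt n)}{\sqrt{\lambda_2}}|\boldsymbol f|_L+\frac\beta2|\boldsymbol f|_L^2.$$
As $2+\omega^{-1}\le\omega\sqrt n$, this gives $\beta|\boldsymbol f|_L\le4K\omega\sqrt{n/\lambda_2}$, which is the first inequality. The second follows from $\Delta\le n$ and $\lambda_2\ge4/n^2$. ∎

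## Appendix D: Proof of Lemma 3

Part (a) is the firm nonexpansiveness of projection onto a closed convex set.

Write $f=\sum_ps_pu_pv_p$ with $s_1\ge s_2\ge\cdots$. If $\operatorname{rank}f\le k$, put $\tau=0$. Otherwise choose $\tau>0$ with $\sum_p\min(1,s_p/\tau)^2=k$. With $m_p=\max(s_p,\tau)$, both cases give
$$\sum_p(s_p/m_p)^2=\min(k,\operatorname{rank}f).\tag{12}$$
We claim that
$$\Psi_t(f)=\sum_p\frac{s_p}{\max(m_p,t)}u_pv_p.\tag{13}$$
Call the right side $\psi$, and let $t'=\max(t,\tau)$. By (12), $\psi\in\mathcal C$. For $g\in\mathcal C$,
$$\langle f-t'\psi,g-\psi\rangle=\sum_{s_p>t'}(s_p-t')\big(\langle u_pv_p,g\rangle-1\big)\le0.$$
If $t'>t$, then $\|\psi\|^2=k$, so $\langle\psi,g-\psi\rangle\le0$. In either case $\langle f-t\psi,g-\psi\rangle\le0$, which characterizes the projection.

For (b), take $A_t(f)=\sum_pu_pu_p^\top/\max(m_p,t)$. The matrix $D_t(f)$ is a combination of those $u_pu_p^\top$ with $m_p<t$. On these directions $A_t(f)$ equals $1/t$.

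For (c), the sum telescopes. By (12) and (13), $\|\Psi_t(f)\|^2=k$ for all sufficiently small $t$.

For (d), the Eckart–Young theorem gives $\sum_{p>r}s_p^2\le\|f-g\|^2$. This and (13) prove the first bound. In the second, each index $p\le r$ contributes at most $\sum_{t\in\mathcal T}t=2T$. For any other index, summing two geometric series gives
$$\sum_{t\in\mathcal T}\frac{t\,s_p^2}{\max(m_p,t)^2}\le\frac{4s_p^2}{m_p}.$$
By Cauchy–Schwarz and (12), $\sum_{p>r}s_p^2/m_p\le\sqrt k\,\|f-g\|$. ∎

## Appendix E: Proof of Lemma 4

*Moves at one scale.* Fix $t>0$, unit vectors $a\in\mathbb R^M$ and $z\in\mathcal V$, and a standard basis vector $b\in\mathbb R^M$. By Lemma 3(b), there is $y_i\in\mathbb R^{k_i}$ with $U_iy_i=D_t(f_i)b$. Move all devices along
$$U_i+\alpha\,ab^\top A_t(f_i)U_i,\qquad h_i-\alpha\,y_iz.$$
The displacements of the predictors are
$$d_i=ab^\top\Psi_t(f_i)-D_t(f_i)b\,z,\qquad d_i'=-\frac{b^\top D_t(f_i)b}{t}\,az.$$
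Sum (7) over $b$ and use (4). With Frobenius norms on the matrices $D_t(f_i)$, we get
$$\frac2{tn}\sum_i\operatorname{tr}D_t(f_i)\,\langle G_i,az\rangle\le6N(\Psi_t(\boldsymbol f))+6N(D_t(\boldsymbol f)).$$
The map $\psi\mapsto\psi\psi^\top$ is 2-Lipschitz on $\mathcal C$ and sends zero to zero. Hence
$$N(D_t(\boldsymbol f))\le8N(\Psi_t(\boldsymbol f))+8N(\Psi_{t/2}(\boldsymbol f)).$$

*Summing the scales.* Multiply the one-scale inequality by $t/2$ and sum over $t\in\mathcal T$. Lemma 3(c) applies at devices of rank at least $k$. At all others $G_i=0$ by Lemma 1. Therefore
$$\frac1n\sum_i\big(k-\|\Psi_T(f_i)\|^2\big)\langle G_i,az\rangle\le75\sum_{t\in\mathcal T}t\,N(\Psi_t(\boldsymbol f)).\tag{14}$$

*Cost of disagreement.* Let $c_t=\beta t|\Psi_t(\boldsymbol f)|_L^2$. Lemmas 1 and 3(b) give $\langle\boldsymbol G,\Psi_t(\boldsymbol f)\rangle=0$. Applying Lemma 3(a) on every edge,
$$c_t\le\beta\langle L\boldsymbol f,\Psi_t(\boldsymbol f)\rangle=-\langle\boldsymbol F,\Psi_t(\boldsymbol f)\rangle\le K\sqrt k.$$
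Also $c_t\le2\beta\Delta kt$ by (2), and $c_t\le\beta|\boldsymbol f|_L^2/t$ by the Lipschitz bound. Put
$$t_-=\frac{K}{2\beta\Delta\sqrt k},\qquad t_+=\frac{\beta|\boldsymbol f|_L^2}{K\sqrt k}.$$
The scales below $t_-$ contribute at most $2K\sqrt k$ in total, as do those above $t_+$. Since $t_+/t_-\le2^{7\Lambda}$, at most $7\Lambda+1$ scales remain. Thus $\sum_tc_t\le12\Lambda K\sqrt k$.

Insert this in (14), and apply the result to the singular vectors of $g$ and of $-g$. This proves (8). Finally, Lemma 2 gives $2\Delta\beta^2|\boldsymbol f|_L^2\le16n^7K^2\le(2n)^7K^2$, so $\Lambda=\log_2(2n)$ is admissible. ∎

## Appendix F: Proofs of Theorems 2 and 3

*Theorem 2.* Let $\zeta=rS\Lambda^2/k$, and let $g$ attain $\mathrm{OPT}_r$. By (4), $R\le(1+2\theta)E$. This proves (9) if $E\le\mathrm{OPT}_r$ or $k<20r$. Assume that neither holds. Then
$$\|\boldsymbol f-g\|\le\sqrt R+\sqrt{\mathrm{OPT}_r}\le3\sqrt E.$$

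Take $K=\sqrt{SE}$ and $T=\sqrt{E/r}$. Since $\beta|\boldsymbol f|_L^2\le E$, we have $2\Delta\beta^2|\boldsymbol f|_L^2\le(2\beta\Delta/S)K^2$. Also $4\beta\Delta/S\ge2$. Hence the stated $\Lambda$ is admissible in Lemma 4.

Write $\rho_i=\|\Psi_T(f_i)\|^2$. Lemma 3(d) gives
$$\bar\rho\le10r\le k/2,\qquad\sum_{t\in\mathcal T}t\|\Psi_t(\boldsymbol f)\|^2\le14\sqrt{kE}.$$
Let $g'\in\mathcal F$ have rank at most $r$, and put $a_i=(\rho_i-\bar\rho)g'$. By Lemma 3(a), $|\rho_i-\rho_j|\le2\sqrt k\|f_i-f_j\|/T$. Thus $\beta|\boldsymbol a|_L^2\le4kr\|g'\|^2$. As $\bar a=0$, (3) and (6) imply
$$|\langle\boldsymbol G,\boldsymbol a\rangle|\le\sqrt E\,\|\boldsymbol a\|_H\le3\sqrt{krE}\,\|g'\|.$$
Now use the identity
$$(k-\bar\rho)\langle\bar G,g'\rangle=\frac1n\sum_i(k-\rho_i)\langle G_i,g'\rangle+\langle\boldsymbol G,\boldsymbol a\rangle$$
together with (8) and $\|g'\|_*\le\sqrt r\|g'\|$. We obtain
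$$|\langle\bar G,g'\rangle|\le C_1\sqrt{\zeta E}\,\|g'\|,\qquad C_1=4000.\tag{15}$$

Let $\Pi$ project onto the range of $g$, and set $\boldsymbol\xi=\boldsymbol f-\bar f$ and $y=\|g-\boldsymbol f\|_{\rm loc}$. By Lemma 1,
$$\langle\boldsymbol G,g-\boldsymbol f\rangle=\langle\boldsymbol G,\Pi(g-\boldsymbol f)\rangle=\langle\bar G,\Pi(g-\bar f)\rangle-\langle\boldsymbol F,\Pi\boldsymbol\xi\rangle-\beta|\Pi\boldsymbol f|_L^2.$$
The function $\Pi(g-\bar f)$ has rank at most $r$. By (3), its norm is at most $y+\sqrt{\theta E}$. By (2) and (6), $\|\boldsymbol F\|\|\boldsymbol\xi\|\le\sqrt\theta E$. Substitute these bounds and (15) into
$$\mathrm{OPT}_r=E_0+y^2+2\beta|\boldsymbol f|_L^2+2\langle\boldsymbol G,g-\boldsymbol f\rangle,$$
which is the equality case of (5). This gives
$$\begin{aligned}\mathrm{OPT}_r&\ge E_0+y^2-2C_1\sqrt{\zeta E}\,\big(y+\sqrt{\theta E}\big)-2\sqrt\theta E\\&\ge E_0-(2C_1^2\zeta+3\sqrt\theta)E.\end{aligned}$$
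On the other hand, (3) gives
$$R=\|\bar f-f^\star\|^2+\|\boldsymbol\xi\|^2\le\big(\sqrt{E_0}+\sqrt{\theta E}\big)^2+\theta E\le E_0+4\sqrt\theta E.$$
Together these prove (9).

For the last two claims, consider any second-order point. Since $\langle\boldsymbol G,\boldsymbol f\rangle=0$, equality in (5) with $\boldsymbol a=-\boldsymbol f$ gives $\|f^\star\|^2=E+\|\boldsymbol f\|_H^2\ge E$.

If $\beta\ge128\,nS\Delta/\lambda_2^2$, then $\theta\le1/128$. Lemma 2 and (6) give $\beta|\boldsymbol f|_L^2\le E_0$. By (3), $\sqrt{E_0}\le\sqrt R+\sqrt{\theta E_0}$. Hence $E\le2E_0\le3R$. ∎

*Theorem 3.* We may assume $K_0>0$. Since $\int\nu_i^2\,d\mu\le S$, the choice $K=\sqrt SK_0$ is admissible. Apply Lemma 3(d) with the zero function, and let $T\to\infty$ in (8). This yields
$$|\langle\bar G,g\rangle|\le75\|g\|_*\,\frac{12K\log_2(2n)+4\|\boldsymbol f\|}{\sqrt k}.$$
By (5) and Lemma 1, $E\le\mathsf L_\mu(g)-2\langle\bar G,g\rangle$. Finally, compare both $R$ and $E_0$ with $\mathsf L_\mu(\bar f)$. The Lipschitz bound and (3) give
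$$R\le E_0+2K_0\sqrt{\theta\beta}\,|\boldsymbol f|_L\le E+\theta K_0^2.$$
Combining the three estimates proves the theorem. ∎

## Appendix G: Proof of Lemma 5

Represent $f_i$ by the matrix $W_i(y,x)=\sqrt{\mu(x)}f_i(x)_y$. The candidate is $W_i=\operatorname{diag}(w_i^x)_x$. Perturb it by $Z_i$, and write $Z(y,x)=(Z_i(y,x))_i\in\mathbb R^n$. The change in $nE$ is exactly
$$\sum_{x,y}Z(y,x)^\top H_xZ(y,x)-2\sum_x\sum_{i\notin\Omega_x}\phi_i^xZ_i(x,x).\tag{16}$$

Let $X_i=\{x:i\in\Omega_x\}$. Let $Z'$ retain the entries $Z_i(y,x)$ with $x\in X_i$ or $y\in X_i$, and be zero elsewhere. For small $Z$, the $X_i\times X_i$ block of $W_i+Z_i$ is invertible and has size $k$. The rank constraint forces its Schur complement to vanish. Thus $Z-Z'=O(\|Z'\|^2)$, and for $x\notin X_i$,
$$Z_i(x,x)=\sum_{y\in X_i}\frac{Z_i(x,y)Z_i(y,x)}{w_i^y}+O(\|Z'\|^3).$$

Up to $O(\|Z'\|^3)$, expression (16) is therefore $\sum_xZ'(x,x)^\top H_xZ'(x,x)$ plus one form (11) for each unordered pair $\{x,y\}$, with $p=Z'(y,x)$ and $p'=Z'(x,y)$. This quadratic form is positive definite in $Z'$. ∎

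## Appendix H: Proof of Theorem 4

*Graph.* Let $q=S/2\ge3$ and fix an integer $\ell\ge2$. Put $m_j=\lceil\ell/j\rceil$ and $m=\sum_{j=1}^\ell m_j$. Then
$$3\le m\le\ell^2,\qquad m\ge\ell\ln(\ell+1)\ge\tfrac12\ell\ln m.$$
Start with a path $1,\dots,\ell$ rooted at $1$. Attach $m_j-1$ leaves to vertex $j$, and call $j$ together with these leaves *cluster* $j$. Attach $m$ further leaves, called *sources*, to vertex $\ell$. Join the roots of $q$ copies of this tree in a ring. The graph has $n=Sm$ vertices.

Consider the vector equal to $j-1$ on cluster $j$ and to $\ell-1$ on the sources of one tree, with the opposite values on a second tree and zeros elsewhere. It has mean zero, and its Rayleigh quotient shows that $\lambda_2\le1/(m(\ell-1))$. Hence
$$\beta\ge S/\lambda_2\ge Sm(\ell-1).\tag{17}$$

*Data.* There are $r$ common inputs, and each tree has $k$ private inputs. Every cluster vertex has the uniform distribution on the common inputs. Every source has the uniform distribution on the private inputs of its tree. The nonzero density ratios are $2$ and $S$, respectively.

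Set $\sigma_y=1$ for private inputs and $\sigma_x=\sigma:=S\ln m/400$ for common inputs. Then
$$\|f^\star\|^2=r\sigma^2+qk,\qquad\mathrm{OPT}_r\le qk,\qquad\frac{r\sigma^2}{qk}=\gamma.$$

*Candidate.* For a common input $x$, let $\Omega_x=\emptyset$. For a private input $y$, let $\Omega_y$ be its tree. Define
$$J=\Big(\frac1{Sm}+\frac{\ell-\frac12+\frac1m}\beta\Big)^{-1},\qquad
w_i^y=\frac J\beta\cdot\begin{cases}j-\frac12,&i\text{ in cluster }j,\\ \ell-\frac12+\frac1m,&i\text{ a source}.\end{cases}$$
At every cluster vertex of that tree, including the root, $(Lw^y)_i=0$. At each of its sources, $Sw_i^y+\beta(Lw^y)_i=Sw_i^y+J/m=S$. Thus (10) holds.

By (17), $Sm/3\le J\le Sm$, so $\|\boldsymbol f\|=O(1/\beta)$. Every predictor vanishes on the common inputs, so $R\ge r\sigma^2$. It remains to check (11).

*Stability.* All $V^{xy}$ are nonnegative. It therefore suffices to show that $H_x-V^{xy}$ and $H_y-V^{xy}$ are positive definite on $\Omega_x\cup\Omega_y$. We have $V^{xy}=0$ except in two cases.

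First, let $x$ and $y$ be private inputs of adjacent trees. Then $V^{xy}$ equals $\beta$ at the two roots and zero elsewhere. Each of these roots has exactly one neighbor outside the two trees. On their union,
$$H_x-V^{xy}=\operatorname{diag}\nu(x)+\beta L',$$
where $L'$ is the Laplacian of the connected induced subgraph. This matrix is positive definite, and the same argument applies to $y$.

Second, let $x$ be common and $y$ private. Then $V^{xy}$ vanishes at the sources. On cluster $j$ of the tree of $y$, it equals $2\sigma/w_i^y\le4\sigma\beta/(jJ)$. Let $p$ be supported on this tree, with values $p_1,\dots,p_\ell$ on the path. Since $m_j\le2\ell/j$,
$$p^\top V^{xy}p\le\frac{4\sigma\beta}J\Big[4\ell\sum_{j=1}^\ell\frac{p_j^2}{j^2}+2\sum_{j=1}^\ell\ \sum_{i\in\text{cluster }j}(p_i-p_j)^2\Big].$$
Hardy's inequality [17] states that $\sum_jp_j^2/j^2\le4\sum_j(p_j-p_{j-1})^2$ when $p_0=0$. The term $p_1^2$ is supplied by a ring edge. Therefore
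$$p^\top V^{xy}p\le\frac{64\ell\sigma}J\,\beta p^\top Lp\le\frac{192\,\ell\ln m}{400\,m}\,\beta p^\top Lp\le0.96\,\beta p^\top Lp.$$
Both $H_x$ and $H_y$ are positive definite and dominate $\beta L$, so this case also holds. Lemma 5 now gives the local minimum, and varying $\ell$ gives infinitely many $n$. ∎
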